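# How much global flips can speed up the Glauber dynamics on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geisler, Kang, Sarantis and Wdowinski proposed adding a global flip between the two sides of the hypercube $Q^d$ to the Glauber dynamics for the hard-core model. We determine the worst mixing time of this chain over bounded fugacities, up to logarithmic factors in the exponent: for large $d$ and $n=2^d$, its logarithm lies between $cn/d$ and $Cn\log^3 d/d$. Without flips, the corresponding order is $n/\sqrt d$. We also show that the mixing time with flips is not monotone in the fugacity $\lambda$. Its logarithm is at least $cn/d$ at $\lambda=d^{-1/2}$, and at most $n/d^{3/2-o(1)}$ at a fugacity that is larger by a factor of order $\log^{3/2}d$.

## 1. Introduction

### 1.1. Motivation and Background

The *hard-core model* with fugacity $\lambda>0$ gives each independent set $S$ of a graph the weight $w(S)=\lambda^{|S|}$. We consider it on the hypercube $Q^d$, which has vertex set $V=\mathbb F_2^d$ of size $n=2^d$ and bipartition $(\mathcal E,\mathcal O)$. Let $\mathcal I$ be the family of independent sets, $Z=Z(\lambda)=w(\mathcal I)$ the partition function, and $\mu=w/Z$ the Gibbs measure. The *Glauber dynamics* $M$ repeatedly picks a uniform vertex and resamples its state from $\mu$, conditionally on all other vertices.

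Unless $\lambda$ is small, a typical independent set lies mostly on one side of $Q^d$, and $M$ needs a long time to change sides. Galvin and Tetali [8] proved slow mixing for $\lambda=\tilde\Omega(d^{-1/4})$, and Jenssen, Malekshahian and Park [12] reached $\lambda=\tilde\Omega(d^{-1/2})$. Geisler, Kang, Sarantis and Wdowinski [9] extended this to the antiferromagnetic Ising model. For the hard-core model on $Q^d$, their lower bound on the logarithm of the mixing time is $\lambda^3n/\sqrt d$ up to logarithmic factors, and it holds when

$$C_0\frac{\log^{3/2}d}{\sqrt d}\le\lambda\le\lambda_0. \tag{1.1}$$

Hadas and Peled [11] have since established long-range order for all $\lambda\ge C\log d/d$.

To bypass the bottleneck, the authors of [9] proposed the *Glauber dynamics with flips*: after every step of $M$, replace $S$ by $S+e_1$ with probability $1/2$. They asked whether it mixes in polynomial time for bounded $\lambda$ [9, Question 5.3].

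Chains that use symmetries in this way go back to Niepert [15]. For several mean-field models they remove the low-temperature slowdown; see Levin, Luczak and Peres [13] and Bandeira, Chen and Rödder [3]. Other work proves fast convergence from well-chosen initial states [7, 10]. For the hypercube and a worst-case initial state, we know of no result in the literature that quantifies the gain from flips.

### 1.2. Main results

For a subgroup $\Gamma\le\operatorname{Aut}(Q^d)$, let $M_\Gamma$ be the chain that makes a step of $M$ and then applies a uniform element of $\Gamma$. We say that $\Gamma$ *swaps sides* if one of its elements maps $\mathcal E$ to $\mathcal O$. The chain of [9] is the case where $\Gamma$ is generated by $v\mapsto v+e_1$.

Our first result gives a bottleneck that survives every symmetry. In particular, it answers [9, Question 5.3] in the negative.

**Theorem 1.1.** *There are constants $c,C>0$ such that, for large $d$, for $C\log d/d\le\lambda\le c$ and for every $\Gamma\le \operatorname{Aut}(Q^d)$,*
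$$\log\tau_{\rm mix}(M_\Gamma)\ge c\,\lambda^2e^{-C\lambda^2d}\,n .$$

Our main result is an upper bound throughout the range (1.1).

**Theorem 1.2.** *Fix $\lambda_0>0$. There are constants $C_0,C>0$ such that, for large $d$, if $\lambda$ satisfies (1.1) and $\Gamma$ swaps sides, then*
$$\log\tau_{\rm mix}(M_\Gamma)\le \frac{C\lambda\log^3d}{d}\,n .$$

For comparison, the same tools give the exponent for $M$ itself.

**Proposition 1.3.** *Fix $\lambda_0>0$. There are constants $c,C>0$ such that, for large $d$ and $C\log d/d\le\lambda\le\lambda_0$,*
$$c\lambda n\min\Big\{\lambda,\frac1{\sqrt d}\Big\}\le\log\tau_{\rm mix}(M)\le C\lambda n\min\Big\{\lambda\log^2d,\frac{\log^{3/2}d}{\sqrt d}\Big\}.$$
*The upper bound holds for all $1/d\le\lambda\le\lambda_0$.*

Thus, for $C\log d/d\le\lambda\le d^{-1/2}$, symmetries reduce the exponent by at most a factor $O(\log^2d)$. In the range (1.1), flips reduce it by a factor $\Omega(\sqrt d/\log^3d)$. Together, the bounds match in the worst case over $\lambda$.

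**Corollary 1.4.** *Fix $\lambda_0>0$. There are constants $c,C,C_0>0$ such that, for large $d$ and every $\Gamma$ that swaps sides,*
$$\frac{cn}{d}\le\sup_{0<\lambda\le\lambda_0}\log\tau_{\rm mix}(M_\Gamma)\le\frac{Cn\log^3d}{d}.$$
*Moreover, $\log\tau_{\rm mix}(M_\Gamma)$ is at least $cn/d$ at $\lambda=d^{-1/2}$, and at most $Cn\,d^{-3/2}\log^{9/2}d$ at $\lambda=C_0d^{-1/2}\log^{3/2}d$.*

*Proof.* Apply Theorem 1.1 at $\lambda=d^{-1/2}$, and Theorem 1.2 in the range (1.1). Below that range, use $\tau_{\rm mix}(M_\Gamma)\le\tau_{\rm mix}(M)$ (see Section 2.2). Proposition 1.3 covers $\lambda\ge1/d$, and for $\lambda<1/d$ the standard coupling gives $\tau_{\rm mix}(M)=O(dn\log n)$ [14, Section 5.4]. ∎

For Theorem 1.1, we put one half of the cube in the even phase and the other half in the odd phase.

For Theorem 1.2, we must exclude all deep traps other than the two pure phases, without having a list of candidates. We compare an arbitrary deep trap with a short translate of itself. Up to logarithmic factors, their phases differ on at most $n/\sqrt d$ vertices, and a $1/\sqrt d$ fraction of these cuts the rest into small pieces. The two copies can therefore exchange their differences cheaply. This yields an inequality of four-functions type [1] *inside the trap*, which forces the trap to reach a pure phase.

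Exchanging components of the disagreement set goes back to van den Berg [4]. Galanis and Štefankovič [7] recently combined it with canonical paths to prove mixing within a phase on random regular graphs, and Lemma 4.4 uses the same device.

### 1.3. Structure of the paper

Section 2 fixes notation and states the results we quote. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Both sections derive their results from lemmas that are proved in later subsections. Section 5 lists open problems.

## 2. Preliminaries

### 2.1. Definitions and basic facts

From now on $1/d\le\lambda\le\lambda_0$, and $d$ is large in terms of all constants. The constants $c,C>0$ depend only on $\lambda_0$ and may change between occurrences. Set
$$L=\log d,\qquad q=\frac{\lambda}{1+\lambda},\qquad \ell=\log(1+\lambda).$$

For $A\subseteq V$, let $N(A)$ be the set of vertices with a neighbor in $A$. Let $e(A)$ count the edges inside $A$, and $e_i(A)$ those in direction $i$. Inner products and norms use counting measure on $V$. For $f,g:V\to\{\pm1\}$, let $\operatorname{dist}(f,g)$ be the number of vertices where they differ. Write $f^z=f(\cdot+z)$ and $I_i(f)=\operatorname{dist}(f,f^{e_i})$.

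For $S\in\mathcal I$, define the *unblocked set* and the *deficiency* by
$$U=U(S)=V\setminus N(S),\qquad \delta(S)=n/2-|U(S)|.$$
Note that $S\subseteq U$. Let $b_k(S)$ count the vertices with exactly $k$ neighbors in $S$.

Let $\chi$ equal $1$ on $\mathcal E$ and $-1$ on $\mathcal O$. The *phase* of $S$ is $\phi_S=\chi\cdot(2\mathbf 1_U-1)$. It differs across an edge exactly when both ends, or neither, lie in $U$. Since $e_i(V\setminus U)=\delta(S)+e_i(U)$, we have
$$I_i(\phi_S)=2\delta(S)+4e_i(U). \tag{2.1}$$

The set $S\cap\mathcal O$ determines $U\cap\mathcal E$, and hence the numbers $x_v=|N(v)\cap U|$ for $v\in\mathcal O$. Under $\mu$, conditionally on $S\cap \mathcal O$, the vertices of $U\cap\mathcal E$ belong to $S$ independently with probability $q$. Double counting gives
$$\delta(S)=\sum_{v\in\mathcal O}\Big(\mathbf 1_{N(S)}(v)-\frac{x_v}{d}\Big). \tag{2.2}$$

Trivially $Z\ge e^{n\ell/2}$. We quote the following two results.

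**Theorem 2.1** (Hadas and Peled [11, Corollary 1.4]). *There are absolute constants $c,C>0$ such that, for all $\lambda>0$ and $d\geq 1$,*
$$\log Z(\lambda)\le \frac n2\log(1+\lambda)+\frac{Cn}{d}(1+\lambda)^{-cd}+C.$$

**Theorem 2.2** (Talagrand [16]). *Let $G\subseteq V(Q^k)$ with $0<|G|\le2^{k-1}$. Then, for an absolute constant $c>0$,*
$$\sum_{u\in G}\sqrt{|N(u)\setminus G|}\ge c|G|\sqrt{\log(2^k/|G|)}.$$

Put $\eta_0=ne^{-c_0\lambda d}+1$. By Theorem 2.1, we may choose the constant $c_0>0$ so that
$$ne^{-td/2}\le\eta_0\quad\text{and}\quad Z(e^t-1)\le e^{nt/2+C\eta_0}\qquad\text{for }\ell/2\le t\le\ell. \tag{2.3}$$

We also use the Hoeffding and bounded differences inequalities, and Finner's inequality [6]. The last states that if $f_j\ge0$ are functions of independent random variables, and each variable affects at most $d$ of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^d)^{1/d}$.

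### 2.2. Markov chains and mixing times

The transition matrix $P$ of $M$ is an average of orthogonal projections in $L^2(\mu)$. Averaging over $\Gamma$ is an orthogonal projection $\Pi$ that commutes with $P$. Hence the ergodic chain $M_\Gamma$, whose matrix is $P\Pi$, is reversible with nonnegative spectrum. Since $(P\Pi)^t=P^t\Pi$ for $t\ge1$, we have $\tau_{\rm mix}(M_\Gamma)\le\tau_{\rm mix}(M)$. Mixing times refer to total variation distance $1/4$ from the worst initial state.

Let $\mathcal Q(\mathcal A)=\sum_{S\in\mathcal A,\,T\notin\mathcal A}\mu(S)(P\Pi)(S,T)$, so that $\mathcal Q(\mathcal A)=\mathcal Q(\mathcal A^c)$. The conductance $\Phi$ is the minimum of $\mathcal Q(\mathcal A)/\mu(\mathcal A)$ over $0<\mu(\mathcal A)\le1/2$. By [14, Chapters 7, 12 and 13],
$$\frac1{4\Phi}\le\tau_{\rm mix}(M_\Gamma)\le\Big\lceil\frac{2}{\Phi^2}\log\frac{4}{\min_S\mu(S)}\Big\rceil\le\frac{CnL}{\Phi^2}. \tag{2.4}$$

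For $\mathcal S\subseteq\mathcal I$, let $\partial\mathcal S$ consist of the members of $\mathcal S$ that differ in one vertex from a member of $\mathcal I\setminus\mathcal S$. If $\mathcal S$ is $\Gamma$-invariant, then $\mathcal Q(\mathcal S)\le\mu(\partial\mathcal S)$. Note also that $|\Gamma|\le2^dd!$.

## 3. Slow mixing in the presence of symmetries

### 3.1. Domain walls as bottlenecks

The first lemma, which is used again in Section 4, says that deficiency is expensive.

**Lemma 3.1.** *If a probability measure $\rho$ on $\mathcal I$ satisfies $\rho\le e^R\mu$ pointwise, then both $\mathbb E_\rho\delta$ and $\mathbb E_\rho b_1$ are at most $C(R+\eta_0)/\lambda$.*

The second bounds the probability of a droplet of the odd phase. Write $g(S)=|N(S\cap\mathcal O)|$.

**Lemma 3.2.** *If $\ell d\ge4$ and $0<g\le n/4$, then*
$$\mu\big(g(S)=g\big)\le\exp\Big(-c\lambda\min\{\lambda,d^{-1/2}\}\,g\sqrt{\log(n/g)}+C\eta_0\Big).$$

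*Proof of Theorem 1.1.* Take $\lambda_0=1$. Splitting by the first coordinate identifies $S\in\mathcal I$ with a pair $(S_0,S_1)$ of *disjoint* independent sets of $Q^{d-1}$. Let $\mu'$ and $Z'$ refer to $Q^{d-1}$. Let $W(g_0,g_1)$ be the total weight of the disjoint pairs with $g(S_i)=g_i$, where $g$ is computed in $Q^{d-1}$. Then
$$W(0,0)=(1+2\lambda)^{n/4}=e^{n\ell/2}(1-q^2)^{n/4}.$$

Sample $S_0,S_1$ independently from $\mu'$ and condition on their odd parts. At least $n/4-g(S_0)-g(S_1)$ even vertices are unblocked in both, and each of them lies in $S_0\cap S_1$ independently with probability $q^2$. Hence
$$W(g_0,g_1)\le (Z')^2\,\mu'(g=g_0)\,\mu'(g=g_1)\,(1-q^2)^{n/4-g_0-g_1}.$$

Let $g^*=ne^{-K(1+\lambda^2d)}$, and note that $\min\{\lambda,d^{-1/2}\}\sqrt{1+\lambda^2d}\ge\lambda$. For a large constant $K$, Lemma 3.2 in dimension $d-1$ therefore gives $\mu'(g=g_i)\le e^{-2\lambda^2g_i+C\eta_0}$ whenever $0\le g_i\le g^*$. Using (2.3) and $(1-q^2)^{-1}\le e^{\lambda^2}$, we obtain
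$$W(g_0,g_1)\le W(0,0)\,e^{-\lambda^2(g_0+g_1)+C\eta_0}\qquad(g_0,g_1\le g^*). \tag{3.1}$$

Let $\mathcal A=\{S:g(S_0),g(S_1)\le g^*\}$ and $\mathcal S=\bigcup_{\sigma\in\Gamma}\sigma\mathcal A$. Every member of $\partial\mathcal A$ has $g(S_0)+g(S_1)\ge g^*-d$, and $\partial\mathcal S\subseteq\bigcup_\sigma\sigma(\partial\mathcal A)$. By (3.1),
$$\frac{\mu(\partial\mathcal S)}{\mu(\mathcal S)}\le|\Gamma|n^2e^{-\lambda^2(g^*-d)+C\eta_0},\qquad \mu(\mathcal S)\le|\Gamma|n^2e^{-q^2n/4+C\eta_0}.$$

Choose the constants in the range of $\lambda$ so that $K\lambda\le c_0/2$, $K\lambda^2\le1/2$ and $c_0\lambda d\ge6L$. Then $\eta_0+dL=o(\lambda^2g^*)$. Thus $\mu(\mathcal S)\le1/2$ and $\Phi\le e^{-\lambda^2g^*/2}$, and (2.4) finishes the proof. ∎

*Proof of the lower bound in Proposition 1.3.* Let $\mathcal S=\{S:g(S)\le n/8\}$. It contains all subsets of $\mathcal E$, so $\mu(\mathcal S)\ge e^{-C\eta_0}$.

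A member of $\mathcal S\cap(\mathcal S+e_1)$ has $\delta\le-n/4$. By (3.2) below, with $t=\ell$ and $a=\ell/2$, this has probability at most $e^{-\ell n/8+C\eta_0}\le1/2$. Hence $\mu(\mathcal S)\le3/4$.

Members of $\partial\mathcal S$ have $n/8-d\le g(S)\le n/8$. The claim now follows from Lemma 3.2 and (2.4), since $\eta_0\le n/d^3$ in the stated range. ∎

### 3.2. The cost of deficiency – proof of Lemma 3.1

We first show that, for $\ell/2\le t\le\ell$ and $0\le a\le t/2$,
$$\sum_{T\in\mathcal I}(e^t-1)^{|T|}e^{-a\delta(T)}\le e^{nt/2+C\eta_0}. \tag{3.2}$$
Sample $T$ at fugacity $e^t-1$ and condition on $T\cap\mathcal O$. An odd vertex $v$ is unblocked with probability $e^{-tx_v}$. By (2.2) and Finner's inequality,
$$\mathbb E\big[e^{-t\delta(T)/2}\mid T\cap\mathcal O\big]\le\prod_{v\in\mathcal O}\big(e^{-tx_v/2}+e^{-t(d-x_v)/2}\big)^{1/d}\le(1+e^{-td/2})^{n}\le e^{\eta_0}.$$
The second inequality uses convexity in $x_v\in[0,d]$. Jensen's inequality extends the bound from $a=t/2$ to smaller $a$, and (2.3) gives (3.2).

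Let $y_0=1/(10(1+\lambda_0))$ and $y\in\{y_0,2y_0\}$. Set $s=\log(1+y\lambda)$ and $t=\ell-s$. Then $c\lambda\le s\le\ell/5$ and $(1-y)\lambda e^{-s}=e^t-1$.

Obtain $T$ from $S$ by deleting each element independently with probability $y$. Note that $S\subseteq U(T)$. If $S\sim\mu$, the probability of a given $T$ is therefore at most
$$\frac1Z\big((1-y)\lambda\big)^{|T|}(1+y\lambda)^{|U(T)|-|T|}\le(e^t-1)^{|T|}e^{-nt/2-s\delta(T)}.$$
Applying (3.2) with $a=0$ and with $a=2s$ yields $\mathbb Ee^{\pm s\delta(T)}\le e^{C\eta_0}$.

If instead $S\sim\rho$, these bounds increase by a factor of at most $e^R$. Jensen's inequality then gives $|\mathbb E\delta(T)|\le m$, where $m=C(R+\eta_0)/\lambda$. On the other hand,
$$\mathbb E\delta(T)=\mathbb E_\rho\delta-F(y),\qquad\text{where}\quad F(y)=\sum_{k\ge1}y^k\,\mathbb E_\rho b_k.$$
Hence $F(y_0)\le F(2y_0)-F(y_0)\le2m$. It follows that $\mathbb E_\rho\delta\le3m$ and $\mathbb E_\rho b_1\le2m/y_0$. ∎

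### 3.3. The cost of a droplet – proof of Lemma 3.2

Suppose that the event $\{g(S)=g\}$ has probability $e^{-R}>0$, and let $\rho$ be $\mu$ conditioned on it. The event depends only on $S\cap\mathcal O$, so (2.2) gives
$$\mathbb E_\rho[\delta\mid S\cap\mathcal O]=\sum_{v\in\mathcal O}\Big[\Big(1-\frac{x_v}d\Big)(1-e^{-\ell x_v})-\frac{x_v}de^{-\ell x_v}\Big].$$
If $x_v\le d/2$, the subtracted term is at most $(1-e^{-\ell x_v})/(\ell d)$, which is at most half of the first term. Otherwise it is at most $e^{-\ell d/2}$. Also, $1-e^{-\ell x}\ge c\min\{\lambda,d^{-1/2}\}\sqrt x$ for integers $0\le x\le d$.

Let $G=N(S\cap\mathcal O)$. An odd vertex $v$ has $d-x_v$ neighbors in $G$, so
$$\mathbb E_\rho[\delta\mid S\cap\mathcal O]\ge c\min\{\lambda,d^{-1/2}\}\cdot\frac1d\sum_{j=1}^d\sum_{u\in G}\sqrt{x_{u+e_j}}-\eta_0.$$
For fixed $j$, the vectors $e_i+e_j$ with $i\ne j$ generate a copy of $Q^{d-1}$ on $\mathcal E$. In this copy, $u\in G$ has exactly $x_{u+e_j}$ neighbors outside $G$. By Theorem 2.2, each inner sum is at least $cg\sqrt{\log(n/g)}$. Comparing with Lemma 3.1 gives the required lower bound on $R$. ∎

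## 4. Faster mixing via swaps and translations

### 4.1. Traps

Let $K_0$ be a large constant. Throughout this section,
$$D\ge K_0Ln/d^2\qquad\text{and}\qquad\eta=n/d^{20}.$$
A *$D$-trap* is a nonempty family $\mathcal S\subseteq\mathcal I$ with $\mu(\partial\mathcal S)\le e^{-D}\mu(\mathcal S)$. A probability measure $\rho$ is *warm* for $\mathcal S$ if $\rho\le e^{2\eta}\mu(\cdot\mid\mathcal S)$.

**Lemma 4.1.** *If there are no two disjoint $\Gamma$-invariant $D$-traps, then $\log\tau_{\rm mix}(M_\Gamma)\le5D$.*

**Lemma 4.2.** *There is an absolute constant $C_1$ such that the following holds with $\gamma=C_1\sqrt{L/d}$. There is a random set $B\subseteq\mathcal O$ such that all components of $Q^d-B$ have at most $n/d^2$ vertices, and $\mathbb P(v\in B\cup N(B))\le\gamma$ for every $v\in V$.*

**Lemma 4.3.** *If $\rho$ is warm for a $D$-trap, then for every $a:V\to[-1,1]$,*
$$\mathbb E_\rho|\langle a,\mathbf 1_S-q\mathbf 1_U\rangle|\le n/d^4.$$
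*Moreover, $\lambda\,\mathbb E_\rho e(U)\le\mathbb E_\rho b_1+n/d^4$.*

The *class* of a pair $(S,T)\in\mathcal I^2$ is the set of all pairs in $\mathcal I^2$ with the same union and intersection. Each component of $Q^d[S\triangle T]$ has its even vertices in one of $S,T$ and its odd vertices in the other. *Swapping* the component reverses this assignment and preserves independence. If there are $k$ components, the class is thus a copy of $\{0,1\}^k$ on which $w(S)w(T)$ is constant.

Call a pair, or its class, *$s$-breakable* if deleting at most $s$ vertices from $Q^d[S\triangle T]$ leaves only components of size at most $n/d^2$.

**Lemma 4.4.** *Let $\mathcal S_1,\mathcal S_2$ be $D$-traps, where $D\ge K_0L(s+n/d^2)$. Let $\pi=\mu(\cdot\mid\mathcal S_1)\otimes\mu(\cdot\mid\mathcal S_2)$, and let $p_O$ be the proportion of a class $O$ that lies in $\mathcal S_1\times\mathcal S_2$.*

*(a) We have $\sum_O\pi(O)(1-p_O)\le e^{-D/2}$, where the sum is over the $s$-breakable classes.*

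*(b) If $\mathcal S_1\cap\mathcal S_2=\varnothing$ and $\rho_i$ is warm for $\mathcal S_i$, then a sample from $\rho_1\otimes\rho_2$ is $s$-breakable with probability less than $1/2$.*

Here is how we find breakable pairs. Let $S$ and $T$ be independent samples from warm measures of two $D$-traps. The non-isolated vertices of $Q^d[S\triangle T]$ form the set $X=(S\setminus U(T))\cup(T\setminus U(S))$. Applying Lemma 4.3 to each sample, conditionally on the other, gives
$$\mathbb E|X|\le q\,\mathbb E|U(S)\triangle U(T)|+2n/d^4.$$
By Lemma 4.2, the pair is $\gamma|X|$-breakable. Hence, with probability at least $1/2$, it is $s$-breakable for
$$s=2\gamma\big(\lambda\,\mathbb E\operatorname{dist}(\phi_S,\phi_T)+2n/d^4\big). \tag{4.1}$$

The last two lemmas describe deep traps. We identify a sign $\varepsilon\in\{\pm1\}$ with the corresponding constant function, and set
$$\Delta=\gamma Ln=\Theta\big(nL^{3/2}/\sqrt d\big).$$

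**Lemma 4.5.** *Let $\lambda\ge d^{-1/2}$ and let $\rho$ be warm for a $D$-trap. Let $\varepsilon\in\{\pm1\}$ and $m=\mathbb E_\rho\operatorname{dist}(\phi_S,\varepsilon)$. Then both $\mathbb E_\rho\delta$ and $\lambda\,\mathbb E_\rho e(U)$ are at most $C(\gamma Lm+n/d^3)$. In particular, both are at most $C\Delta$.*

**Lemma 4.6.** *Assume (1.1) and let $D=K\lambda nL^3/d$, where $C_0$ and $K$ are large constants. Every $D$-trap has a warm measure $\rho$ and a sign $\varepsilon$ such that $\mathbb E_\rho\operatorname{dist}(\phi_S,\varepsilon)\le C\Delta$. Here $C$ does not depend on $K$.*

*Proof of Theorem 1.2.* Take $D$ as in Lemma 4.6, and suppose that there are two disjoint $\Gamma$-invariant $D$-traps. An automorphism $\sigma$ that swaps sides satisfies $\phi_{\sigma S}(\sigma v)=-\phi_S(v)$. By invariance, each of the two traps therefore has a warm measure as in Lemma 4.6 with $\varepsilon=1$.

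Independent samples from these measures satisfy $\mathbb E\operatorname{dist}(\phi_S,\phi_T)\le C\Delta$. The value in (4.1) is then $s\le C\gamma\lambda\Delta\le C\lambda nL^2/d$. For large $K$ this contradicts Lemma 4.4(b). The theorem follows from Lemma 4.1. ∎

*Proof of the upper bound in Proposition 1.3.* Let $S,T$ be independent samples from $\mu$ conditioned on two disjoint $D$-traps. By Lemmas 4.1 and 4.4(b), it suffices to show that they are $s$-breakable with probability at least $1/2$, both for $s=C\gamma\lambda n$ and for $s=CL\lambda^2n$. The first case follows from (4.1).

For the second, let $k=\lceil2\log_2d\rceil$ and delete $\bigcup_{i\le k}(S\cap(T+e_i))$. No edge in the first $k$ directions remains, so every component has size at most $n/d^2$. Two applications of Lemma 4.3 give
$$\mathbb E|S\cap(T+e_i)|\le q\,\mathbb E|T|+n/d^4\le3\lambda^2n.$$
Markov's inequality finishes the proof. ∎

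### 4.2. From conductance to traps – proof of Lemma 4.1

By (2.4), it suffices to show that $\Phi>e^{-2D}$. Suppose instead that
$$\mathcal Q(\mathcal A)\le e^{-2D}\min\{\mu(\mathcal A),\mu(\mathcal A^c)\}$$
for a nonempty proper subfamily $\mathcal A\subset\mathcal I$. Let $\mathcal S=\bigcap_{\sigma\in\Gamma}\sigma\mathcal A$.

Each legal single-vertex change, and each move $S\to\sigma S$, has probability at least $c/(dn|\Gamma|)\ge e^{-d^2}$. Hence $\mu(\partial\mathcal A)$ and $\mu(\mathcal A\setminus\mathcal S)$ are at most $e^{d^2-2D}\mu(\mathcal A)$. Since $\partial\mathcal S\subseteq\bigcup_\sigma\sigma(\partial\mathcal A)$, the family $\mathcal S$ is an invariant $D$-trap. The same argument finds another one inside $\mathcal A^c$, a contradiction. ∎

### 4.3. A random separator – proof of Lemma 4.2

Balogh, Mészáros and Wagner [2] cut the cube into small pieces by removing Hamming spheres. We do this at random, using the ball carving of Călinescu, Karloff and Rabani [5].

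Let $r$ be the largest odd integer with $r\le d/2-\sqrt{dL}$. By Hoeffding's inequality, a ball of radius $r$ has at most $n/d^2$ vertices. Choose independent uniform centers $z_1,z_2,\ldots\in\mathcal E$, and assign each vertex to the first center within distance $r$. Let $B$ consist of the vertices at distance exactly $r$ from their center. Then $B\subseteq\mathcal O$. Adjacent vertices outside $B$ have the same center, which bounds the size of the components.

Fix $v$, and let $z$ be the first center within distance $r+1$ of $v$. If its distance from $v$ is at most $r-2$, then $v\notin B\cup N(B)$. This distance takes each value $k\le r+1$ of the appropriate parity with probability proportional to $\binom dk$. For $|k-r|\le\sqrt{d/L}$, consecutive binomial coefficients have ratio $1+O(\sqrt{L/d})$, so all of them are within a constant factor of one another. The distance is therefore at least $r-1$ with probability $O(\sqrt{L/d})$. ∎

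### 4.4. Local equilibrium – proof of Lemma 4.3

Let $\mathcal S$ be the trap and $\nu=\mu(\cdot\mid\mathcal S)$. Starting from $\nu$, resample the even vertices one at a time, and let $\nu^*$ be the resulting law. All intermediate laws are at most $\mu/\mu(\mathcal S)$, so the process leaves $\mathcal S$ with probability at most $ne^{-D}$. Also $\nu^*\le\nu$ on $\mathcal S$. Hence $\|\nu-\nu^*\|_{TV}\le ne^{-D}$.

Suppose that $F:\mathcal I\to\mathbb R$ satisfies $\mathbb E_\mu[F\mid S\cap\mathcal O]=0$ and changes by at most $Cd^2$ when one even vertex changes. Then $|F|\le Cnd^2$. The bounded differences inequality, applied under $\nu^*$, gives
$$\rho(|F|>n/d^5)\le e^{2\eta}\big(2e^{-cn/d^{14}}+ne^{-D}\big)\le e^{-\eta}.$$
Thus $\mathbb E_\rho|F|\le2n/d^5$. The same holds with the sides exchanged.

For the first assertion, apply this separately to the even and odd parts of the inner product. For the second, take
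$$F=\sum_{v\in\mathcal O}\big(\lambda x_v\mathbf 1\{|N(v)\cap S|=0\}-\mathbf 1\{|N(v)\cap S|=1\}\big)\ \ge\ \lambda e(U)-b_1.$$
Its conditional mean vanishes because $\lambda x(1-q)^x=xq(1-q)^{x-1}$. ∎

### 4.5. Swapping inside traps – proof of Lemma 4.4

(a) Call $(S,T,H)$ an *exit* if $(S,T)\in\mathcal S_1\times\mathcal S_2$ is $s$-breakable and swapping its component $H$ leads outside $\mathcal S_1\times\mathcal S_2$. By the Poincaré inequality on $\{0,1\}^k$, an $s$-breakable class $O$ has at least $|O|p_O(1-p_O)$ exits. Hence
$$w(\mathcal S_1)w(\mathcal S_2)\sum_O\pi(O)(1-p_O)\le\sum_{\text{exits}}w(S)w(T). \tag{4.2}$$

Given an exit, choose $Y_0\subseteq H$ with $|Y_0|\le s$ such that $H-Y_0$ has components of size at most $n/d^2$. Perform the swap one vertex at a time, as follows.

1. Delete the vertices of $Y_0$.
2. For each component of $H-Y_0$ in turn, delete all its vertices, and then insert each of them into the opposite member of the pair.
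3. Insert each vertex of $Y_0$ into the opposite member of the pair.

Both sets remain independent throughout. At every moment, the set $Y$ of missing vertices has size at most $m=s+n/d^2$.

The last pair $(S',T')$ before the first departure from $\mathcal S_1\times\mathcal S_2$ lies in $(\partial\mathcal S_1\times\mathcal S_2)\cup(\mathcal S_1\times\partial\mathcal S_2)$. With $Y$ taken at that moment, $w(S)w(T)=\lambda^{|Y|}w(S')w(T')$.

The exit can be recovered from $(S',T',Y)$, one vertex $v\in H$, and one bit recording whether $v\in S$. Indeed, $S\triangle T=(S'\triangle T')\cup Y$, the vertex and the bit give $H$ and its original assignment, and nothing has changed outside $H$. The right side of (4.2) is therefore at most
$$4ne^{-D}w(\mathcal S_1)w(\mathcal S_2)\sum_{|Y|\le m}\lambda^{|Y|}.$$
The last sum is at most $(1+\lambda_0)^md^{2m}(1+d^{-2})^n\le e^{CLm}$. This proves (a) for large $K_0$.

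(b) The map $(S,T)\mapsto(T,S)$ preserves each class and sends $\mathcal S_1\times\mathcal S_2$ into its complement. Hence $p_O\le1/2$ for all $O$. By (a), the probability in question is at most $2e^{4\eta-D/2}<1/2$. ∎

### 4.6. Deep traps have few domain walls – proof of Lemma 4.5

After translating by $e_1$ if necessary, we may assume that $\varepsilon=1$. Then
$$m=\mathbb E_\rho|U\cap\mathcal O|+\mathbb E_\rho|N(S\cap\mathcal O)|.$$
Let $\mathcal S$ be the trap, and write $\mu(\mathcal S)=e^{-R}$. We claim that
$$R\le C\gamma L\lambda m+Cn/d^4. \tag{4.3}$$
Since $\rho\le e^{R+2\eta}\mu$ and $\eta_0\le\eta$, the lemma then follows from Lemmas 3.1 and 4.3.

Sample $S\sim\rho$ and, independently, $B$ from Lemma 4.2. Put $A=S\cap B$. Resample the components of $Q^d-B$ one at a time, each from $\mu$ conditioned on the rest. Given $S$ and $B$, the result has law $\mu(\cdot\mid\mathcal C)$, where $\mathcal C=\{T\in\mathcal I:T\cap B=A\}$.

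Suppose that resampling a component $H$ leads out of $\mathcal S$. The old and new states are connected by first emptying $H$ and then refilling it. So the old state agrees outside $H$ with some member of $\partial\mathcal S$. Such states have total weight at most $((1+\lambda)d)^{|H|}w(\partial\mathcal S)$. Given $B$, all intermediate laws are at most $e^{2\eta}\mu/\mu(\mathcal S)$. Therefore
$$\mathbb E\,\mu(\mathcal S^c\mid\mathcal C)\le ne^{2\eta-D+CLn/d^2}\le1/8.$$

Thus $\mu(\mathcal S)\ge\mu(\mathcal C)/2$ with probability at least $3/4$. Counting only sets whose odd part is $A$ shows that $w(\mathcal C)\ge\lambda^{|A|}(1+\lambda)^{n/2-|N(A)|}$. By (2.3), with probability at least $3/4$ we have
$$R\le L|A|+\lambda|N(A)|+C\eta_0.$$
Lemmas 4.2 and 4.3 give $\mathbb E|A|\le\gamma(qm+n/d^4)$ and $\mathbb E|N(A)|\le\gamma m$. Markov's inequality now proves (4.3). ∎

### 4.7. Deep traps reach a pure phase – proof of Lemma 4.6

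In this proof, the constants $C$ do not depend on $C_0$ or $K$. Let $\mathcal S$ be the trap and $\nu=\mu(\cdot\mid\mathcal S)$. We tilt $\nu$ by a weak external field. Define
$$\xi_S=\chi\cdot\Big(\frac2q\mathbf 1_S-1\Big),\qquad\theta=d^{-21},\qquad\Psi(f)=\log\mathbb E_\nu e^{\theta\langle f,\xi_S\rangle}\quad\text{for }f\in\{\pm1\}^V.$$
Since $\theta\|\xi_S\|_1\le\eta$, the measure $\nu_f(S)=\nu(S)e^{\theta\langle f,\xi_S\rangle-\Psi(f)}$ is warm. By Lemma 4.3, every warm $\rho$ and every $f$ satisfy
$$\mathbb E_\rho|\langle f,\xi_S-\phi_S\rangle|\le n/d^2. \tag{4.4}$$

Choose $h\in\{\pm1\}^V$ to maximize
$$\Psi(h)+\frac{\theta}{nd}\langle h,1\rangle^2. \tag{4.5}$$
We show that $\rho=\nu_h$ has the required property.

**Step 1: $h$ approximates the phase.** We claim that
$$\mathbb E_{\nu_h}\operatorname{dist}(\phi_S,h)\le C\Delta. \tag{4.6}$$

For $f\in\{\pm1\}^V$, let $f_k$ be its component of Fourier degree $k$, and let $\bar I(f)=\frac1d\sum_iI_i(f)$. Parseval's identity gives $\sum_kk\|f_k\|_2^2=d\bar I(f)$. So the part of $f$ of degree above $d/4$ has squared norm at most $4\bar I(f)$.

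The functions of degree at most $d/4$ form a space of dimension at most $ne^{-d/8}$. Its ball of radius $\sqrt n$ has a $1$-net of size at most $(3\sqrt n)^{ne^{-d/8}}\le e^{\theta n/d}$. Every $f$ has a net point $u$ with
$$\operatorname{dist}(f,\operatorname{sgn}u)\le\|f-u\|_2^2\le4\bar I(f)+1,$$
where $\operatorname{sgn}0=1$.

By (2.1) and Lemma 4.5, $\mathbb E_\nu\bar I(\phi_S)\le C\Delta$. Markov's inequality and the pigeonhole principle give an $h_0\in\{\pm1\}^V$ for which the event $\mathcal B=\{\operatorname{dist}(\phi_S,h_0)\le C\Delta\}$ has $\nu(\mathcal B)\ge\frac12e^{-\theta n/d}$. In particular, $\nu(\cdot\mid\mathcal B)$ is warm. By Jensen's inequality and (4.4),
$$\Psi(h_0)\ge\log\nu(\mathcal B)+\theta\,\mathbb E_\nu[\langle h_0,\xi_S\rangle\mid\mathcal B]\ge\theta(n-C\Delta).$$

The second term of (4.5) lies in $[0,\theta n/d]$, so also $\Psi(h)\ge\theta(n-C\Delta)$. Nonnegativity of relative entropy gives $\theta\,\mathbb E_{\nu_h}\langle h,\xi_S\rangle\ge\Psi(h)$. Together with (4.4), this proves (4.6).

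**Step 2: $h$ is almost invariant under most short translations.** Let $J=\{i:\mathbb E_{\nu_h}e_i(U)>\Delta\}$. By (2.1), (4.6) and Lemma 4.5,
$$I_i(h)\le C\Delta+4\,\mathbb E_{\nu_h}e_i(U),\qquad |J|\le\frac{\mathbb E_{\nu_h}e(U)}{\Delta}\le\frac C\lambda<d. \tag{4.7}$$
Let $z=e_i+e_j$ for distinct $i,j\notin J$, and put $h'=h^z$. By (4.7), $\operatorname{dist}(h,h')\le C\Delta$. We improve this to
$$\operatorname{dist}(h,h')\le n/d^2. \tag{4.8}$$

Define $\nu'$, $\nu'_f$ and $\Psi'$ as above, for the trap $\mathcal S+z$. Since $z$ is even, $\Psi'(f)=\Psi(f^z)$, and $\nu'_{h'}$ is the translate of $\nu_h$. By (4.6), a sample from $\nu_h\otimes\nu'_{h'}$ satisfies $\mathbb E\operatorname{dist}(\phi_S,\phi_T)\le C\Delta$. By (4.1), it is $s$-breakable with probability at least $1/2$, where $s=C\lambda nL^2/d$.

Let $\pi_0$ be the restriction of $\nu\otimes\nu'$ to the $s$-breakable classes. Obtain $\bar\pi_0$ by spreading the mass of each class uniformly over that class. For large $K$, Lemma 4.4(a) gives
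$$\|\pi_0-\bar\pi_0\|_1=2\sum_O\pi_0(O)(1-p_O)\le2e^{-D/2}. \tag{4.9}$$

Let $F(S,T)=\exp\big(\theta\langle h,\xi_S\rangle+\theta\langle h',\xi_T\rangle\big)$. Define $F^*$ in the same way, with $(h,h')$ replaced by their pointwise maximum and minimum $(h\vee h',h\wedge h')$. Both functions take values in $[e^{-2\eta},e^{2\eta}]$. We have
$$\log F=\frac\theta2\langle h+h',\xi_S+\xi_T\rangle+\frac\theta2\langle h-h',\xi_S-\xi_T\rangle.$$
The first term is constant on each class and is the same for $F^*$. The function $\xi_S-\xi_T$ vanishes outside $S\triangle T$. On each component $H$ it equals a constant $\pm2/q$, whose sign is reversed by swapping $H$. Up to the common factor from the first term, the class averages of $F$ and $F^*$ are thus
$$\prod_H\cosh\Big(\frac\theta q\sum_{v\in H}(h(v)-h'(v))\Big)\qquad\text{and}\qquad\prod_H\cosh\Big(\frac\theta q\sum_{v\in H}|h(v)-h'(v)|\Big).$$
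Hence $\int F\,d\bar\pi_0\le\int F^*\,d\bar\pi_0$.

The lower bound on the probability of being breakable says that $\int F\,d\pi_0\ge\frac12e^{2\Psi(h)}$. Using (4.9), we conclude that
$$\tfrac12e^{2\Psi(h)}\le\int F^*\,d\pi_0+4e^{2\eta-D/2}\le2e^{\Psi(h\vee h')+\Psi'(h\wedge h')}.$$
Since $h\wedge h'$ is invariant under translation by $z$, this reads
$$2\Psi(h)\le\Psi(h\vee h')+\Psi(h\wedge h')+\log4. \tag{4.10}$$

Let $a=\operatorname{dist}(h,h')$. As $h$ and $h'$ have the same sum, the sums of $h\vee h'$ and $h\wedge h'$ are $\langle h,1\rangle+a$ and $\langle h,1\rangle-a$. The maximality of $h$ in (4.5) therefore gives
$$\Psi(h\vee h')+\Psi(h\wedge h')\le2\Psi(h)-\frac{2\theta a^2}{nd}.$$
Comparing with (4.10) yields $a\le d^{11}\sqrt n$, which implies (4.8).

**Step 3: $h$ is almost constant.** Fix $j\notin J$. The vectors $e_i$ with $i\in J\cup\{j\}$, together with the vectors $e_i+e_j$ with $i\notin J\cup\{j\}$, form a basis of $V$. By (4.7) and (4.8), every $z\in V$ satisfies
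$$\operatorname{dist}(h,h^z)\le\sum_{i\in J\cup\{j\}}I_i(h)+\frac nd\le C\Delta+C\,\mathbb E_{\nu_h}e(U).$$

Let $\varepsilon$ be a most frequent value of $h$, and let $r=\operatorname{dist}(h,\varepsilon)\le n/2$. The average of the left side over $z$ is $2r(n-r)/n\ge r$. Put $m=\mathbb E_{\nu_h}\operatorname{dist}(\phi_S,\varepsilon)$. By (4.6) and Lemma 4.5,
$$m\le C\Delta+C\,\mathbb E_{\nu_h}e(U)\le C\Delta+\frac{C\gamma L}{\lambda}\,m.$$
For large $C_0$, condition (1.1) makes the last coefficient at most $1/2$. Hence $m\le C\Delta$. ∎

## 5. Discussion and Open Problems

Corollary 1.4 is sharp up to logarithmic factors in the worst case over $\lambda$. For $C\log d/d\le\lambda\le d^{-1/2}$, our bounds on $\log\tau_{\rm mix}(M_\Gamma)$ also match up to such factors at each individual $\lambda$.

We have not shown that Theorem 1.2 is tight at a fixed fugacity. There, Theorem 1.1 gives only $\log\tau_{\rm mix}(M_\Gamma)\ge n^{1-O(\lambda^2)}$, and only for small $\lambda$. A heuristic calculation with the Kruskal–Katona theorem suggests that a wall along the middle layers is held in place by a barrier of order $n/d^{3/2}$.

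**Question 5.1.** *For fixed $\lambda>0$, does the Glauber dynamics with flips satisfy $\log\tau_{\rm mix}=n/d^{3/2+o(1)}$?*

Our results concern the hard-core model, for which the chain was formulated in [9]. For the antiferromagnetic Ising model of that paper, we expect $\alpha=\lambda(1-e^{-\beta})$ to determine where flips begin to help.

**Question 5.2.** *For fixed $\lambda$, does the mixing time with flips drop sharply as $\alpha$ increases through $d^{-1/2+o(1)}$, so that lowering the temperature speeds up the chain?*
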